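\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4-1}
\def \be{\begin{equation}}
\def \ee{\end{equation}}
\begin{document}

\title{Convex Neural Coupling Makes the Onset of Every Spatial Decision Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Animals that approach several targets appear to reduce their choice to a sequence of binary decisions. The spin model that reproduces this behavior couples two targets through the cosine of a distorted angle, and the exponent $\nu$ of the distortion has been fitted at about $1/2$ in flies, locusts and fish. Here we connect these two observations, within the mean-field theory of the model in the plane. We prove that if the coupling is a strictly convex function of the angle, which for the distorted cosine means exactly $\nu\le 1/2$, then the critical mode of every bifurcation divides the targets into at most two angular sectors. One sector gains activity and the other loses it. This holds for any number and arrangement of targets that do not overlap in view, at any positive temperature, and with arbitrary inputs, global inhibition and self-excitation. When the critical mode is unique, at most two branches leave the bifurcation. For point targets and almost all inputs, it is unique at every position that is not collinear with two targets. The threshold is sharp in this class of models. For each $1/2<\nu\le1$, suitable inputs, inhibition and self-excitation produce a bifurcation that sets the first and third of four targets against the second and fourth. The value $\nu=1/2$ is thus the weakest distortion that guarantees a binary onset regardless of the scene and of the other circuit parameters.
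\end{abstract}

\maketitle

\section{Introduction}

An animal that sees several attractive targets at first moves in a direction of compromise. At certain places it turns abruptly, abandoning some targets in favor of others. Sridhar et al.~\cite{Sridhar} observed these bifurcations in flies, locusts and zebrafish, and proposed that the brain handles a choice among many options as a series of choices between two. They reproduced the trajectories with a spin model~\cite{Pinkoviezky} in which each target is represented by a group of spins. Groups with similar bearings excite each other, and groups with very different bearings inhibit each other. Agreement with the data required the angle $\theta$ between two bearings to be replaced by $\pi(\theta/\pi)^\nu$. Most individuals were described by $\nu\approx1/2$, and some by smaller values~\cite{Sridhar,Gorbonos,Oscar}.

Gorbonos, Gov and Couzin~\cite{Gorbonos} studied the mean-field (MF) trajectories of this model, and raised two questions that motivate the present work. Why do bifurcations have two outgoing branches, even where more than two stable states are available? Does anything distinguish the observed amount of distortion? They addressed the first by inspecting the free energy landscape of a three-target example. For the second they showed numerically that distortion simplifies the trajectories among three or four targets.

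Other analyses rely on a small number of variables or on symmetry. Strickland and Bernoff~\cite{Strickland} reduce the neural dynamics to two dimensions for couplings of rank two, a class that does not contain the distorted cosine. Wang et al.~\cite{WangRobot} analyze the bifurcation between two options in a related controller. Salahshour and Couzin~\cite{Salahshour} start from a single activity bump of given shape, and Amorim et al.~\cite{Amorim} use the rotational invariance of a continuum of options. To our knowledge, the binary principle has not been proved for the distorted coupling with arbitrarily many targets in arbitrary positions. It does not follow from competition alone. In models with $k$ interchangeable options, $k-1$ modes can become critical together, and they include every division of the options into two camps~\cite{Franci}.

Here we show that both questions are governed by the convexity of the coupling. For a strictly convex coupling, the mode along which a steady state loses stability changes sign at most twice around the animal (Theorem~1). Every decision therefore begins as a contest between two contiguous groups of targets. When this mode is unique, the dynamics can leave only in favor of one group or of the other (Theorem~2). For every coupling that is not convex, there are inputs and circuit parameters for which the two camps are interleaved (Theorem~3). The distorted cosine is convex precisely when $\nu\le1/2$.

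Mathematically, Theorem~1 is a nodal domain theorem. The classical ones~\cite{GantmacherKrein,Davies} require couplings of one sign, whereas ours are all-to-all and of both signs. The versions for signed graphs~\cite{GeLiu,McKenzie} count domains in the graph of couplings, and do not control sign changes in angle. The closest result that we know concerns the Laplacian with a rank-one nonlocal term~\cite{Bartolucci}, and for nonlocal operators Sturm's bound on the number of zeros can fail~\cite{Andrews}. Our proof rests on a quadratic inequality between the couplings of four disjoint arcs.

\section{The spin model}

We follow~\cite{Gorbonos}. There are $k\ge2$ targets in the plane, and each is represented by a fraction $1/k$ of the spins. Let $n_i\in(0,1/k)$ be the fraction of all spins that belong to group $i$ and are ``on''. The velocity of the animal is $\bar v\sum_i n_i\hat p_i$, where $\hat p_i$ is the unit vector towards target $i$. In the limit of many spins, Glauber dynamics at temperature $T>0$ gives
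\be \label{master}
\frac{dn_i}{dt}=f(h_i)-n_i,\qquad f(h)=\frac{1}{k\left(1+\exp(-2k\bar v^2h/T)\right)} .
\ee
The motion is taken to be slow, so that the position is a parameter in Eq.~(\ref{master}). We write the field acting on group $i$ as
\be \label{field}
h_i=\sum_{j=1}^k (J_{ij}-\eta)\,n_j+\kappa\, n_i+b_i .
\ee
Here $\eta$ is a global inhibition, $\kappa$ is an additional excitation within each group, and $b_i$ is an input that measures the attractiveness of target $i$. All three may be arbitrary real numbers. Such terms are common in models of decision circuits~\cite{Wang2002,Tapinova}.

The couplings $J_{ij}$ come from a continuous, even, $2\pi$-periodic function $J$. We let target $i$ occupy an arc of the circle of bearings, with its salience distributed according to a probability measure $\rho_i$ on that arc. Then
\be \label{coupling}
J_{ij}=\iint J(x-y)\,d\rho_i(x)\,d\rho_j(y).
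\ee
Throughout, \emph{the arcs are disjoint and are numbered in cyclic order}. For point targets the arcs are single points, and $J_{ij}=J(\theta_{ij})$, where $\theta_{ij}$ is the angle between $\hat p_i$ and $\hat p_j$.

The model of~\cite{Gorbonos} has point targets, $\eta=\kappa=b_i=0$, and the coupling
\be
J_\nu(\theta)=\cos\left[\pi\left(\theta/\pi\right)^\nu\right],\qquad 0\le\theta\le\pi,\quad 0<\nu\le1 .
\ee
We call a coupling (strictly) convex if it is so on $[0,2\pi]$. With $u=\pi(\theta/\pi)^\nu$, we have
\be \label{second}
J_\nu''(\theta)=\frac{\nu u}{\theta^2}\left[(1-\nu)\sin u-\nu u\cos u\right],\qquad 0<\theta<\pi .
\ee
For $\nu\le1/2$ the bracket is at least $\nu(\sin u-u\cos u)>0$. Since also $J_\nu'(\pi)=0$, the coupling is strictly convex. For $\nu>1/2$ the bracket equals $(1-2\nu)u+O(u^3)$, which is negative at small angles, so the coupling is not convex.

The steady states of Eq.~(\ref{master}) are the stationary points of the free energy
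\be \label{free}
F(n)=\sum_i\left[\int^{n_i}\!f^{-1}(m)\,dm-\frac{\kappa}{2}n_i^2-b_in_i\right]-\frac12\sum_{i,j}(J_{ij}-\eta)\,n_in_j .
\ee
Its Hessian is
\be \label{hessian}
H_{ij}=\eta-J_{ij}\quad(i\ne j),\qquad H_{ii}=\gamma(n_i)-J_{ii}+\eta-\kappa,\qquad \gamma(m)=\frac{T}{2k\bar v^2\,m(1-km)} .
\ee
The function $\gamma$ takes all values in $[2T/\bar v^2,\infty)$.

\section{Bifurcation points and their critical modes}

The linearization of Eq.~(\ref{master}) at a steady state is $-\Gamma^{-1}H$, where $\Gamma=\mathrm{diag}(\gamma(n_i))$. Its eigenvalues are real. A \emph{leading mode} is an eigenvector $\mu$ for the largest eigenvalue $\lambda$. The state is \emph{critical} if $\lambda=0$, and its leading modes are then called critical modes. This is the situation at a bifurcation point, where the state that the animal has been following loses its stability. A critical state is \emph{simple} if its critical mode is unique up to scale.

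The signs of $\mu$ tell which targets gain activity and which lose it. We say that $\mu$ \emph{alternates} if there are four distinct indices, in cyclic order, with
\be
\mu_{i_1}\ge0,\qquad \mu_{i_2}\le0,\qquad \mu_{i_3}\ge0,\qquad \mu_{i_4}\le0 .
\ee
It \emph{alternates strictly} if the four inequalities can be taken strict. A nonzero vector that does not alternate is \emph{binary}. For a binary mode, two rays from the animal separate the targets that gain from the targets that lose. We allow one of these two groups to be empty.

\medskip\noindent\textbf{Theorem 1} \textit{Let $J$ be strictly convex, for example $J_\nu$ with $\nu\le1/2$. For any number of targets on disjoint arcs, any $T>0$, and any $\eta,\kappa,b_i$, every leading mode of every steady state is binary. The leading modes of a steady state span at most three dimensions. For point targets with $J=J_\nu$, $\nu\le1/2$ and $\eta\ge0$, they span at most two.}
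\medskip

The theorem covers saddles of the free energy as well as critical states. It therefore also describes the unstable direction at the top of the barrier, when noise triggers a decision inside the hysteresis region.

We cannot compute the steady states for general $k$. However, they enter Eq.~(\ref{hessian}) only through the diagonal, so we prove a statement for all diagonals at once, in the spirit of~\cite{CdV}. Call a symmetric matrix $A$ \emph{admissible} if it is positive semidefinite and $A_{ij}=\eta-J_{ij}$ for $i\ne j$. The matrix $H+\lambda\Gamma$ is admissible, and its null vectors are the leading modes. It is thus enough to study null vectors of admissible matrices.

For such a null vector $\mu$ and any numbers $\phi_i$, expanding the squares and using $A\mu=0$ gives
\be \label{test}
\sum_{i<j}(J_{ij}-\eta)\,\mu_i\mu_j\,(\phi_i-\phi_j)^2=\sum_{i,j}A_{ij}\,(\phi_i\mu_i)(\phi_j\mu_j)\ \ge 0 .
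\ee

\subsection{Four targets}

Four is the smallest number of targets for which a mode can alternate. We need this case for extended targets, even if our final interest is in point targets, because groups of neighboring points will later be merged. Define
\be \label{pq}
p=J_{13}-J_{12},\quad q=J_{13}-J_{34},\quad r=J_{14}-J_{13},\quad s=J_{23}-J_{13},\quad d=J_{12}+J_{34}-J_{13}-J_{24}.
\ee

\medskip\noindent\textbf{Proposition 1} \textit{If $J$ is strictly convex, the couplings of four targets on disjoint arcs satisfy}
\begin{align}
&J_{13}+J_{24}<J_{12}+J_{34}, \label{K}\\
&J_{13}<\max(J_{12},J_{14}), \label{R}\\
&pq<\min(rs,\,rd,\,sd)\qquad\text{whenever } p\ge0 \text{ and } q\ge0, \label{Q}
\end{align}
\textit{together with all the inequalities obtained by rotating or reflecting the labels.}
\medskip

Inequality~(\ref{K}) is Kalmanson's condition~\cite{Kalmanson}, and (\ref{R}) is a circular Robinson condition~\cite{Hubert}. The additional inequality~(\ref{Q}) is needed because the arcs may be wide. The shorter way from a point of arc 1 to a point of arc 3 can then pass through arc 2 for some pairs of points, and through arc 4 for others.

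\medskip\noindent\textbf{Proposition 2} \textit{If six numbers $J_{ab}=J_{ba}$ satisfy all the inequalities of Proposition~1, then for any $\eta$, no admissible $4\times4$ matrix has a null vector $(w_1,-w_2,w_3,-w_4)\neq0$ with all $w_a\ge0$.}
\medskip

The proofs are given in Appendices A and B.

\subsection{Any number of targets}

We now prove Theorem~1. The passage from four targets to $k$ is a continuity argument of a kind familiar from oscillation theory~\cite{GantmacherKrein}.

\emph{Step 1: a null vector $\mu$ of an admissible matrix $A$ that does not alternate strictly is binary.}
Suppose that $\mu$ alternates, but not strictly. Label each index with the sign of $\mu_i$, allowing either label where $\mu_i=0$. One such labeling has at most two changes around the circle, and another has at least four. Changing a single label alters the number of changes by $0$ or $\pm2$. Hence some labeling has exactly four changes. Let $B_1,\dots,B_4$ be its runs, with $B_1$ positive.

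Put $w_a=\sum_{i\in B_a}|\mu_i|$. Let $z_a\in\mathbb R^k$ be a probability vector supported on $B_a$, with entries $|\mu_i|/w_a$ if $w_a>0$, and arbitrary otherwise. Then
\be
\mu=w_1z_1-w_2z_2+w_3z_3-w_4z_4 .
\ee
The measures $\sum_i z_{a,i}\rho_i$ define four extended targets on disjoint arcs. The matrix $(z_a^{\mathsf T}Az_b)$ is admissible for these targets, and has the null vector $(w_1,-w_2,w_3,-w_4)$. This contradicts Propositions~1 and~2.

\emph{Step 2: deformation of the diagonal.}
For $e\in\mathbb R^k$, let $H(e)$ be the matrix with diagonal $e$ and off-diagonal entries $\eta-J_{ij}$. Subtracting its lowest eigenvalue from the diagonal makes it admissible, and every admissible matrix is some $H(e)$. Let $X$ be the set of pairs $(e,\pm\mu)$, where $\mu$ is a unit eigenvector for the lowest eigenvalue of $H(e)$, and $\mu$ is identified with $-\mu$.

The set $X$ is closed and projective space is compact, so the projection of $X$ onto $\mathbb R^k$ is a closed map. Its fibers are projective spaces, which are connected. Therefore $X$ is connected.

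Being binary is an open condition on $\mu$, and not alternating strictly is a closed condition. By Step 1 the two conditions coincide on $X$. It remains to find one binary element of $X$.

Take $e=(-M,0,\dots,0)$ with $M\to\infty$, and normalize the lowest eigenvector by $\mu_1=1$. For $i\neq1$, the eigenvalue equation gives $M\mu_i\to J_{1i}-\eta$. If the vector $(1,J_{12}-\eta,\dots,J_{1k}-\eta)$ alternated, there would be indices $1<i<j<l$ with $\max(J_{1i},J_{1l})\le\eta\le J_{1j}$. This contradicts (\ref{R}). Hence that vector is binary, and so is $\mu$ for large $M$. All null vectors of admissible matrices are therefore binary.

Finally, a null space of dimension at least four would contain a nonzero vector with three zero entries, and such a vector alternates. The sharper bound for point targets is proved in Appendix C. $\Box$

\section{The outgoing branches}

The MF trajectories of~\cite{Gorbonos} continue from a bifurcation point along every stable state that exists there. The simulations reported there realize only two continuations. To count those that the neural dynamics can take, we define an \emph{outgoing branch} of a critical state $n^*$ as a nonconstant solution of Eq.~(\ref{master}) that tends to $n^*$ as $t\to-\infty$. Solutions that differ by a shift of time are identified.

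\medskip\noindent\textbf{Theorem 2} \textit{(a) Let $J$ be strictly convex. A simple critical state has at most two outgoing branches, one tangent to $+\mu$ and one tangent to $-\mu$, where $\mu$ is its binary critical mode. Each branch converges to a steady state.}

\textit{(b) Fix any $k$ distinct point targets, $J=J_\nu$ with $\nu\le1/2$, and any $T>0$, $\eta$ and $\kappa$. For Lebesgue-almost every input vector $b\in\mathbb R^k$, all critical states are simple at all positions that do not lie on a line through two targets.}
\medskip

Given Theorem~1, part (a) follows from standard results. At a simple critical state one eigenvalue is zero and all others are negative. By the center-unstable manifold theorem~\cite{Vanderbauwhede}, there is a $C^1$ curve through $n^*$, tangent to $\mu$, which contains every solution that stays sufficiently close to $n^*$ for all negative times. An outgoing branch moves monotonically along this curve, and covers an interval adjacent to $n^*$. By uniqueness of solutions, there is at most one branch on each side.

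The fields are bounded, so each branch stays in a compact subset of $(0,1/k)^k$, where $F$ is analytic. By the mean value theorem, $dn_i/dt=-c_i(t)\,\partial F/\partial n_i$, with all $c_i$ between two positive constants. Thus $dF/dt\le-c\,|\nabla F|\,|dn/dt|$ for some $c>0$, and $dF/dt=0$ only at rest. A precompact descent curve of an analytic function with these two properties converges~\cite{Absil}. This proves (a). Part (b) is a dimension count, given in Appendix D. $\Box$

Thus the number of stable states at a bifurcation point is irrelevant to this bound. At a simple critical state, the only alternatives are that one sector begins to win or that the other does. At a fold only one of the two branches exists.

Some restriction such as simplicity is needed. For three identical targets at mutual angles of $2\pi/3$, with $J=J_\nu$ and $\eta\ge0$, the leading modes of a symmetric steady state form the whole plane $\mu_1+\mu_2+\mu_3=0$.

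\section{The non-Euclidean encoding and the threshold $\nu=1/2$}

We now show that convexity is necessary as well as sufficient.

\medskip\noindent\textbf{Theorem 3} \textit{(a) If $J$ is not convex, in particular if $J=J_\nu$ with $1/2<\nu\le1$, then for every $T>0$ there are four point targets, $\eta,\kappa>0$ and inputs $b_i$ for which a simple critical state has a mode with signs $(+,-,+,-)$. If $J$ is convex, the mode of a simple critical state never alternates strictly.}

\textit{(b) For $J=J_\nu$ with $1/2<\nu<1$, the signs $(+,-,+,-)$ occur at a simple critical state even with $\eta=\kappa=0$, for one extended target and three point targets, with suitable inputs and at sufficiently low temperature.}
\medskip

In both constructions we prescribe $\mu$, with no zero entries, and define the diagonal of $H$ by the equation $H\mu=0$. If the submatrix of $H$ on the indices $2,3,4$ is positive definite, then $H$ is positive semidefinite and its kernel is spanned by $\mu$. By Eq.~(\ref{hessian}), this matrix is the Hessian at some $n$, provided that
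\be \label{realize}
H_{ii}+J_{ii}-\eta+\kappa\ge 2T/\bar v^2\qquad\text{for all } i .
\ee
We then choose the inputs so that $h_i=f^{-1}(n_i)$, which makes $n$ a simple critical state.

(a) A continuous function that is not convex has points $0<x-\delta<x+\delta<2\pi$ with $J(x-\delta)+J(x+\delta)<2J(x)$. Place the targets at the bearings $0,\ \delta,\ x,\ x+\delta$, and write $g_{ij}=\eta-J_{ij}$. For large $\eta$ all the $g_{ij}$ are positive, and
\be
g_{14}g_{23}-g_{13}g_{24}=\eta\left[2J(x)-J(x-\delta)-J(x+\delta)\right]+O(1)>0 .
\ee
Choose $c$ with $g_{24}/g_{14}<c<g_{23}/g_{13}$, and let $\mu=(c,-1,\epsilon,-\epsilon)$. Then
\be
H_{22}=c\,g_{12}+O(\epsilon),\qquad H_{33}=\frac{g_{23}-c\,g_{13}}{\epsilon}+g_{34},\qquad H_{44}=\frac{c\,g_{14}-g_{24}}{\epsilon}+g_{34}.
\ee
The submatrix is positive definite for small $\epsilon>0$, and (\ref{realize}) holds for large $\kappa$.

If instead $J$ is convex, then $J(\theta)+\epsilon(\theta-\pi)^2$ is strictly convex on $[0,2\pi]$. A simple critical mode for $J$ is a limit of lowest eigenvectors of the correspondingly perturbed matrices. These are binary by the proof of Theorem~1, so the limit does not alternate strictly.

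(b) The coupling $J=J_\nu$ changes sign at $\theta_0=2^{-1/\nu}\pi<\pi/2$. Fix $y\in(2\theta_0,\pi)$. Let target 1 occupy the arc $[y,2\pi]$, with weight $1/(1+c)$ at $y$ and weight $c/(1+c)$ at $2\pi$. It may be pictured as a wall around the animal, with an opening whose edges are conspicuous. Its coupling to a point at bearing $x\in(0,y)$ is a positive multiple of
\be
\Phi(x)=c\,J(x)+J(y-x).
\ee
For $c=-J(y)>0$ we have $\Phi(0)=0$ and $\Phi(y/2)<0$. Since $\nu>1/2$, we also have $J'(0)=0$, and therefore $\Phi'(0)=-J'(y)>0$. Hence $\Phi(x_3)>0$ for some $x_3\in(0,y/2)$.

Decreasing $c$ slightly preserves the signs at $x_3$ and at $x_4=y/2$, and makes $\Phi(x_2)<0$ for some $x_2\in(0,x_3)$. Place the point targets at $x_2,x_3,x_4$, and let $\mu=(1,-\epsilon,\epsilon,-\epsilon)$. Then $H_{11}>0$, and $H_{ii}=|J_{1i}|/\epsilon+O(1)$ for $i\ge2$. The submatrix is again positive definite for small $\epsilon$. Finally, $J_{11}=(1+c^2+2cJ(y))/(1+c)^2\ge0$ and $J_{ii}=1$ for $i\ge2$, so (\ref{realize}) holds for small $T$. $\Box$

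\section{Discussion}

We have given the binary principle of~\cite{Sridhar} a precise form, and proved it for any number of targets when $\nu\le1/2$. There are $2^{k-1}-1$ ways to divide $k$ targets into two nonempty camps. Only the $k(k-1)/2$ divisions into two sectors can appear in a critical mode. The bearings of the targets may be irregular, and the animal may be surrounded by them.

This also identifies what the animal measures near a bifurcation. The response of a stable state to a small change of inputs is $\delta n=H^{-1}\delta b$. Near a simple critical state its divergent part is proportional to $\mu\,(\mu\cdot\delta b)$. Since $\mu$ is binary, the amplified quantity is the weighted change in attractiveness of one sector minus that of the other. This can be tested with four targets. Improving the first target or the third should never be amplified in one direction while improving the second or the fourth is amplified in the opposite direction.

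The proof of Theorem~1 uses the activation function only through $f'>0$. It therefore applies to groups of unequal size and to other increasing activation functions. It also applies to a finite ring attractor with strictly convex connectivity, in which the $n_i$ are firing rates at fixed preferred directions and the $b_i$ form an arbitrary sensory input.

Theorems~1 and~3 give one exact sense in which the observed distortion is special. Among the couplings $J_\nu$, the value $\nu=1/2$ is the smallest departure from Euclidean geometry for which a binary onset holds for all scenes and all values of inhibition and self-excitation. The reported exponents lie at about this value or below it~\cite{Gorbonos}. We have not shown that this is why they evolved.

Two limitations should be kept in mind. First, Theorem~1 describes the direction in which a decision begins. After a first-order jump, the final state need not differ from the initial one by a binary vector. Second, the counterexamples use adjustable inputs, together with either additional circuit terms or an extended target. For point targets with $\eta=\kappa=0$ and $\nu=1$, a critical mode has the signs of a sinusoid, and so cannot alternate strictly. We do not know whether strict alternation can occur in this restricted setting for $1/2<\nu<1$.

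\appendix*
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix A: The couplings of four arcs}

We prove Proposition~1. Its hypotheses are invariant under rotations and reflections of the labels, so it is enough to treat one labeling. Lift the arcs to the real line so that their points satisfy $x_1<x_2<x_3<x_4<x_1+2\pi$. Write $j_{ab}=J(x_b-x_a)$. Then $J_{ab}$ is the average of $j_{ab}$ over independent $x_a$ with laws $\rho_a$.

\emph{The linear inequalities.}
Strict convexity gives $j_{13}+j_{24}<j_{14}+j_{23}$. Rotating the labels gives
\be \label{Kpoint}
j_{13}+j_{24}<j_{12}+j_{34},
\ee
whose average is (\ref{K}). Strict convexity also gives
\be \label{Rpoint}
(x_4-x_2)\,j_{13}<(x_4-x_3)\,j_{12}+(x_3-x_2)\,j_{14}.
\ee
The two factors in each product are independent. Averaging shows that $J_{13}$ is less than a convex combination of $J_{12}$ and $J_{14}$, which proves (\ref{R}).

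If $p,q\ge0$, then (\ref{K}) and (\ref{R}) give $r,s,d>0$. So (\ref{Q}) holds when $pq=0$, and from now on we assume $p,q>0$.

\emph{Interpolation weights.}
Define $\alpha,\beta\in(0,1]$ by
\be
\beta=\begin{cases}1,& j_{34}\le j_{24},\\[2pt] \dfrac{x_4-x_3}{x_4-x_2},& j_{34}>j_{24},\end{cases}
\qquad
\alpha=\begin{cases}1,& j_{12}\le j_{24},\\[2pt] \dfrac{x_2-x_1}{x_2+2\pi-x_4},& j_{12}>j_{24}.\end{cases}
\ee
The half-turn $(x_1,x_2,x_3,x_4)\mapsto(x_3,x_4,x_1+2\pi,x_2+2\pi)$ exchanges $\alpha$ and $\beta$. We claim that
\begin{align}
j_{13}&\le\beta j_{12}+(1-\beta)j_{14},\qquad j_{13}\le\alpha j_{34}+(1-\alpha)j_{23}, \label{I1}\\
j_{13}-j_{24}&\le\beta\,(j_{12}-j_{24})+\alpha\,(j_{34}-j_{24}). \label{I2}
\end{align}
The first inequality in (\ref{I1}) follows from (\ref{Kpoint}) when $j_{34}\le j_{24}$, and from (\ref{Rpoint}) otherwise. The second is its image under the half-turn.

If $j_{34}\le j_{24}$, the right side of (\ref{I2}) is at least $j_{12}+j_{34}-2j_{24}$, and (\ref{Kpoint}) applies. The case $j_{12}\le j_{24}$ is symmetric. In the remaining case both brackets in (\ref{I2}) are positive. By the half-turn we may assume $x_3-x_1\le\pi$. The function $\tilde J(\theta)=J(\min(\theta,\pi))$ is convex and nonincreasing on $[0,2\pi]$, and $\tilde J\le J$. Since $x_3=\beta x_2+(1-\beta)x_4$,
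\be
j_{13}=\tilde J(x_3-x_1)\le\beta j_{12}+(1-\beta)\tilde J(x_4-x_1)\le\beta j_{12}+(1-\beta)\tilde J(x_4-x_2)\le\beta j_{12}+(1-\beta)j_{24}.
\ee
This implies (\ref{I2}).

\emph{Averaging over arcs 1 and 3.}
Fix $x_2$ and $x_4$. Let $P(x_2)$, $Q(x_4)$, $R(x_4)$, $S(x_2)$ and $D(x_2,x_4)>0$ be the quantities (\ref{pq}) computed with point masses at $x_2$ and $x_4$ in place of $\rho_2$ and $\rho_4$. Their averages over $x_2,x_4$ are $p,q,r,s,d$.

Let $\bar\alpha,\bar\beta\in(0,1]$ be the averages of $\alpha,\beta$ over $x_1,x_3$. The weight $\beta$ does not depend on $x_1$, and in (\ref{I1}) and (\ref{I2}) it multiplies only quantities that do not depend on $x_3$. The reverse is true of $\alpha$. Averaging therefore gives
\begin{gather}
\bar\beta P\le(1-\bar\beta)R,\qquad \bar\alpha Q\le(1-\bar\alpha)S, \label{A1}\\
(1-\bar\alpha)P+(1-\bar\beta)Q\le(\bar\alpha+\bar\beta-1)D. \label{A2}
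\end{gather}
By (\ref{A1}), $P>0$ forces $\bar\beta<1$ and $R>0$, while $Q>0$ forces $\bar\alpha<1$ and $S>0$. Since $p,q>0$, each of $P$ and $Q$ is positive somewhere. It follows that $R$ and $S$ are positive everywhere.

\emph{Proof that $pq<rs$.}
Where $P$ and $Q$ are both positive, (\ref{A2}) gives $\bar\alpha+\bar\beta>1$, that is, $(1-\bar\alpha)(1-\bar\beta)<\bar\alpha\bar\beta$. Multiplying the inequalities (\ref{A1}) then gives $PQ<RS$. Hence the positive parts satisfy $P_+Q_+<RS$ everywhere. Averaging over the independent variables $x_2$ and $x_4$ gives $pq<rs$.

\emph{Proof that $pq<rd$ and $pq<sd$.}
Fix $x_2$ with $P(x_2)>0$, and put $L(x_4)=\bar\beta/(1-\bar\beta)>0$. Then
\be \label{L}
LP\le R,\qquad Q<LD .
\ee
The first inequality is (\ref{A1}), and it shows that $L$ is bounded. The second is trivial if $Q\le0$. If $Q>0$, it follows from (\ref{A2}) and $\bar\alpha<1$.

By convexity, $j_{34}-j_{24}$ decreases as $x_4$ increases. So $D$ decreases in $x_4$. For the same reason, once $\beta$ equals 1 it remains 1, and before that it increases. So $L$ is nondecreasing in $x_4$.

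Write $\langle\cdot\rangle$ for the average over $x_4$. Chebyshev's inequality for oppositely monotone functions gives $q<\langle LD\rangle\le\langle L\rangle\langle D\rangle$. Also $\langle L\rangle P\le r$ by (\ref{L}). Hence $P(x_2)\,q<r\langle D\rangle$. This inequality is trivially true where $P(x_2)\le0$. Averaging over $x_2$ gives $pq<rd$. The half-turn exchanges $p$ with $q$ and $r$ with $s$, and fixes $d$, so $pq<sd$ as well. $\Box$

\section{Appendix B: Four targets cannot alternate}

We prove Proposition~2. The inequalities of Proposition~1 do not change when a constant is added to all the couplings, so we may take $\eta=0$. Suppose that an admissible $A$ has the stated null vector $\mu$. Write $A$ as a Gram matrix, $A_{ab}=u_a\cdot u_b$. Then
\be \label{gram}
z:=w_1u_1+w_3u_3=w_2u_2+w_4u_4 .
\ee

We may assume that all $w_a>0$. Indeed, we can replace the zero weights by a small $\epsilon>0$, and restore (\ref{gram}) by an $O(\epsilon)$ change of one vector whose weight was positive. This changes the couplings by $O(\epsilon)$, and (\ref{K})--(\ref{Q}) are open conditions. We may also rotate or reflect the labels, changing the sign of $\mu$ if necessary.

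Call the pairs $12,23,34,14$ \emph{sides}. Taking for $\phi$ in (\ref{test}) the indicator of a single index gives
\begin{align}
J_{24}w_4&\ge J_{12}w_1+J_{23}w_3, \label{c2}\\
J_{13}w_1&\ge J_{23}w_2+J_{34}w_4, \label{c3}\\
J_{24}w_2&\ge J_{14}w_1+J_{34}w_3. \label{c4}
\end{align}
Taking the indicator of $\{1,3\}$ shows that the couplings of the four sides are not all positive.

\emph{Case 1: one of $J_{13},J_{24}$ is positive.} Relabel so that $J_{13}>0$.

Suppose first that both sides at vertex 2, or both sides at vertex 4, have couplings at least $J_{13}$. After a reflection, $J_{12},J_{23}\ge J_{13}$. Then (\ref{c2}) gives $J_{24}w_4\ge J_{13}(w_1+w_3)$. By (\ref{R}) at vertex 4, and exchanging 1 and 3 if necessary, $J_{34}>J_{24}$. Now (\ref{c3}) gives $J_{13}w_1>J_{24}w_4$, a contradiction.

Otherwise, (\ref{R}) at vertices 1 and 3 shows that, after a reflection, $J_{14},J_{23}>J_{13}>J_{12},J_{34}$. Thus $p,q,r,s>0$. If $J_{24}>0$, then $J_{12}=J_{24}+q+d$ and $J_{34}=J_{24}+p+d$ are positive too. All four sides are then positive, which we have excluded. If $J_{24}\le0$, then (\ref{c2}) and (\ref{c4}) give
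\be
(s+J_{13})\,w_3\le(p-J_{13})\,w_1,\qquad (r+J_{13})\,w_1\le(q-J_{13})\,w_3 .
\ee
Hence $rs<pq$, which contradicts (\ref{Q}).

\emph{Case 2: $J_{13},J_{24}\le0$.} Put $g_{ab}=-J_{ab}=u_a\cdot u_b$, so that $g_{13},g_{24}\ge0$. We first show that
\be \label{M}
g_{12}>0,\quad g_{34}>0,\quad \max(g_{14},g_{23})>0\qquad\Longrightarrow\qquad g_{12}\,g_{34}<g_{13}\,g_{24}.
\ee
By the reflection $1\leftrightarrow2$, $3\leftrightarrow4$ we may assume $g_{13}\le g_{24}$. We have $g_{12}=g_{13}+p$, $g_{34}=g_{13}+q$ and $g_{24}=g_{13}+p+q+d$. Therefore
\be
g_{13}\,g_{24}-g_{12}\,g_{34}=g_{13}\,d-pq .
\ee
Suppose $p,q>0$. One of $g_{14}=g_{13}-r$ and $g_{23}=g_{13}-s$ is positive, so $g_{13}d>\min(r,s)\,d>pq$ by (\ref{Q}). If $pq\le0$, then $g_{13}\ge\min(g_{12},g_{34})>0$, and again $g_{13}d>pq$. If $p,q<0$, then $g_{12}g_{34}<g_{13}^2\le g_{13}g_{24}$. This proves (\ref{M}).

Next, at least three sides have $g_{ab}>0$. Suppose that two sides have $g_{ab}\le0$. Removing them splits the four-cycle into two parts. Let $\phi$ be the indicator of one part. Every term on the left of (\ref{test}) is nonpositive, so all couplings between the two parts vanish. This contradicts (\ref{R}) if the two sides are adjacent, and (\ref{K}) if they are opposite.

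Suppose that exactly three sides have $g_{ab}>0$, say $g_{23}\le0$. Then (\ref{c2}) and (\ref{c3}) give $g_{12}w_1\ge g_{24}w_4$ and $g_{34}w_4\ge g_{13}w_1$. Their product contradicts (\ref{M}).

Finally, suppose that all four sides have $g_{ab}>0$. By (\ref{M}) and its rotated version,
\be \label{both}
g_{13}\,g_{24}>\max(g_{12}\,g_{34},\ g_{14}\,g_{23}).
\ee
Equation~(\ref{gram}) gives $u_a\cdot z>0$ for every $a$. Write $u_a=t_a\,z/|z|+v_a$, with $t_a>0$ and $v_a\perp z$. Then $w_3v_3=-w_1v_1$ and $w_4v_4=-w_2v_2$. It follows that $g_{13}\le t_1t_3$ and $g_{24}\le t_2t_4$. If $v_1\cdot v_2\ge0$, then $g_{12}\ge t_1t_2$ and $g_{34}\ge t_3t_4$. If $v_1\cdot v_2\le0$, then $g_{14}\ge t_1t_4$ and $g_{23}\ge t_2t_3$. Both possibilities contradict (\ref{both}). $\Box$

\section{Appendix C: At most two leading modes for point targets}

Consider point targets with $J=J_\nu$, $\nu\le1/2$ and $\eta\ge0$. Then $W_{ij}=J_\nu(\theta_{ij})-\eta$ is strictly decreasing in $\theta_{ij}\in[0,\pi]$, and $W_{ij}\le\cos\theta_{ij}$.

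Suppose that an admissible matrix has a three-dimensional kernel. For any two indices there is then a null vector $\mu\neq0$ that vanishes at both. These indices divide the others into two arcs, which may be empty. Since $\mu$ is binary, it contains neither the cyclic pattern $(+,-,0,0)$ nor $(+,0,+,0)$, nor their negatives. Hence, up to sign, $\mu\ge0$ on one arc and $\mu\le0$ on the other.

Suppose first that all bearings lie in a closed half-circle, and number them along it. Then $W_{12}>\dots>W_{1k}$. Choose $l\ge2$ such that $W_{1j}>0$ for $1<j<l$ and $W_{1j}<0$ for $j>l$. A null vector with $\mu_1=\mu_l=0$ then has $\sum_jW_{1j}\mu_j\ne0$. This contradicts the first row of $A\mu=0$.

Otherwise, all gaps between consecutive bearings are less than $\pi$. Every vector $\vec u$ in the plane is then a nonnegative combination of two consecutive directions $\hat p_i$ and $\hat p_{i+1}$. Take a null vector that vanishes at $i$ and $i+1$, normalized so that $\mu\ge0$ and $\sum_j\mu_j=1$. Put $\vec V(\mu)=\sum_j\mu_j\hat p_j$. Row $i$ of $A\mu=0$ gives $0=\sum_jW_{ij}\mu_j\le\vec V(\mu)\cdot\hat p_i$, and the same holds for $i+1$. So $\vec V(\mu)\cdot\vec u\ge0$.

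The vectors $\vec V(\mu)$, for nonnegative null vectors with sum one, form a compact convex set. We have shown that no line separates it strictly from the origin. Hence some such $\mu$ has $\vec V(\mu)=0$. Apply (\ref{test}) with $\phi_i$ equal to each of the two components of $\hat p_i$, and add the results:
\be
0\le\sum_{i,j}W_{ij}(1-\cos\theta_{ij})\,\mu_i\mu_j\le|\vec V(\mu)|^2-\sum_{i,j}\cos^2\theta_{ij}\,\mu_i\mu_j<0 .
\ee
This contradiction completes the proof of Theorem~1. $\Box$

\section{Appendix D: Critical states are simple for almost all inputs}

We prove Theorem~2(b), by a version of the von Neumann--Wigner count~\cite{vNW}. Let $U$ be the set of positions $\vec x$ that lie on no line through two targets. On $U$ the bearings are distinct and the couplings are smooth. Let $Z\subset U\times\mathbb R^k$ be the set of pairs $(\vec x,e)$ for which $H(e)$ is positive semidefinite, with a kernel of dimension $m\ge2$. We claim that $Z$ is covered by countably many submanifolds of dimension at most $k-1$.

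Near a point of $Z$, the matrices with an $m$-dimensional kernel are those for which an $m\times m$ Schur complement vanishes. Its derivative with respect to $e_i$ at that point is $\xi_i\xi_i^{\mathsf T}$, where $\xi_i\in\mathbb R^m$ lists the $i$th entries of a basis of the kernel. The $\xi_i$ span $\mathbb R^m$, so these derivatives span at least $m$ dimensions. If they span at least three, the nearby points of $Z$ with the same $m$ lie in a submanifold of dimension $k+2-3=k-1$.

In the remaining case $m=2$ and the derivatives span exactly two dimensions. The $\xi_i$ then lie on two lines, so the kernel has a basis $\mu,\mu'$ with disjoint supports. There are two possibilities.

If $J_{ij}=\eta$ for some $i\ne j$, then $\theta_{ij}$ has a prescribed value, and $\vec x$ lies on one of finitely many circular arcs. Together with the two independent conditions on $e$, this gives dimension $1+k-2=k-1$.

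If no $J_{ij}$ with $i\neq j$ equals $\eta$, each support has at least two elements. Then $k\ge4$, and by the proof of Theorem~1 each of $\mu,\mu'$ has at most two zero entries. So $k=4$ and the supports are complementary pairs. A row outside the support of $\mu$ determines the ratio of its two entries, and likewise for $\mu'$. The remaining rows determine $e$ as a smooth function of $\vec x$. Each pairing thus contributes a set of dimension at most $2<k-1$. This proves the claim.

By Eq.~(\ref{hessian}), the value $e_i=H_{ii}$ leaves at most two possibilities for $n_i$. Either $n_i=1/(2k)$, where $\gamma$ is minimal, or $n_i$ is one of two smooth functions of $e_i$ defined on an open half-line. The steady state equations determine $b$ smoothly from $\vec x$ and $n$. The inputs that admit a critical state which is not simple therefore lie in the images of parts of $Z$ under finitely many smooth maps to $\mathbb R^k$. These images have Lebesgue measure zero. $\Box$

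\end{document}
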